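\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\wt}{\widetilde}
\newcommand{\mom}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Scattering Statistics Determine\\ Generalized Spatial Poisson Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perlmutter, He and Hirn expanded the first-order Gabor scattering moments of an inhomogeneous, compound Poisson point process at small scales, and recovered the product of the intensity with one moment of the charges. We show that the same measurements determine the whole process. For a generic window and any single exponent that is not an even integer, three orders of the expansion determine the law up to sign, while two orders never suffice. The translation-invariant moments determine the law up to sign and translation. We also treat Cox processes, and all smooth nonnegative windows when the charges have light tails.
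\end{abstract}

\section{Introduction}

Convolutional networks are often applied to random point patterns, such as the positions of base stations in a wireless network \cite{BBMZ}. They summarize a pattern by averages of nonlinear filter responses. It is therefore natural to ask how much of the law of a point process such averages retain.

The scattering transform \cite{Mallat} is a tractable model in which to pose this question. Its moments were studied for Poisson and self-similar processes in \cite{BMBM}, and a framework for stationary processes and general filters is given in \cite{CKK}. Perlmutter, He and Hirn \cite{PHH} considered Gabor-type filters and compound Poisson processes with intensity $\lambda(t)$ and i.i.d.\ charges $A_j$. Their main theorem expands the first-order moments at small scales. Its leading term gives $\lambda(t)\E|A_1|^p$. The next term depends on $\int\lambda^2$, although they point out that their formula does not allow this number to be computed. Brochard et al.\ \cite{BBMZ} record as open the question of how far scattering moments characterize the law of a point process. Collision-free deterministic spike trains can be recovered from Gabor measurements \cite{Hybrid}, but we know of no such result for the law of the processes in \cite{PHH}.

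Here we recover that law, with the same assumptions on the process as in \cite{PHH}, one layer, and one exponent $p\notin2\N$. The exceptional role of even exponents goes back to the equimeasurability theorem of Plotkin and Rudin; see \cite{Rudin,Hardin,MSS}. Braverman \cite{Braverman} showed that the $p$th moments of all linear forms in three i.i.d.\ variables characterize symmetric stable laws, and that two variables are not enough. Those results allow the coefficients of a linear form to be chosen freely. In a scattering moment the coefficients are the values of a fixed, modulated window at random points. Such restrictions can destroy uniqueness: the numbers $\E|A_1+\dots+A_n|$ do not determine the law of $A_1$ up to sign \cite{BMS}. Our main new step is to show that, for a generic window, the frequency parameter compensates for this restriction.

Section \ref{sec:def} fixes notation, and Section \ref{sec:main} contains the results for generic windows. Section \ref{sec:smooth} deals with smooth windows. Section \ref{sec:ex} gives examples showing why the hypotheses are needed, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

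\section{Expected Scattering Moments}\label{sec:def}

Let $Q=[0,1]^d$, and let $\mathcal W$ be the Banach space of real continuous functions on $\R^d$ supported in $Q$, with the supremum norm. For a window $w\in\mathcal W$ and $\gamma=(s,\xi)\in(0,\infty)\times\R^d$, put $g_\gamma(t)=w(t/s)e^{i\xi\cdot t}$. Following \cite{PHH}, the first-order scattering moments of a random signed measure $Y$ are, for $1\le p<\infty$,
\[
S_{\gamma,p}Y(t)=\E|g_\gamma*Y(t)|^p,\qquad SY(\gamma,p)=\frac1{T^d}\int_{[0,T]^d}S_{\gamma,p}Y(t)\,dt .
\]
The second, invariant, moment is defined when the law of $Y$ is $T$-periodic in each coordinate.

A statement holds for a \emph{generic window} if it holds on a dense $G_\delta$ subset of $\mathcal W$. One such subset, which excludes $w=0$, serves for all our results. It does not depend on $p$, on $T$, or on the processes being compared. The proofs apply unchanged to the closed cone of nonnegative windows.

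\section{Scattering Moments of Generalized Poisson Processes}\label{sec:main}

A \emph{generalized Poisson process} is a random measure $Y=\sum_jA_j\delta_{t_j}$ of the following kind. The $t_j$ form a Poisson process with a continuous, positive, $T$-periodic intensity $\lambda$. The charges $A_j$ are i.i.d.\ copies of a real random variable $A$ with law $\mu$, independent of the points, and $\E|A|^p<\infty$. Points of charge zero do not contribute to $Y$, so we take $A\ne0$ almost surely. Objects belonging to a second process $\wt Y$, with the same $T$, carry a tilde. We write $\wt A=_d\pm A$ if $\wt A$ has the law of $A$ or the law of $-A$, and similarly for $Y$.

\subsection{First-order Scattering Asymptotics}

For $v_1,\dots,v_k\in Q$ and $L\in\R^d$, let
\[
D_k(v;L)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\,\E\Big|\sum_{j\in I}A_jw(v_j)e^{iL\cdot v_j}\Big|^p .
\]
We first put \cite[Theorem 1]{PHH} in a form that is valid at every scale and does not involve $\inf\lambda$. This step is routine. The series is a factorial moment expansion in the sense of \cite{Bl}, whose relevance to scattering was noted in \cite{BBMZ}.

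\begin{theorem}\label{thm:exp}
For every window, every $p\ge1$, every $m\ge1$, and all $\gamma=(s,\xi)$ and $t$,
\[
\bigg|S_{\gamma,p}Y(t)-\sum_{k=1}^m\frac{s^{dk}}{k!}\int_{Q^k}D_k(v;s\xi)\prod_{j=1}^k\lambda(t-sv_j)\,dv\bigg|
\le\frac{\|w\|_p^p\,\E|A|^p}{2}\sum_{k>m}\frac{k^p(2s^d\|\lambda\|_\infty)^k}{k!}.
\]
\end{theorem}

The case $m=1$ gives the limit $s^{-d}S_{\gamma,p}Y(t)\to\lambda(t)\E|A|^p\|w\|_p^p$ of \cite[Theorem 2]{PHH}. The next result identifies the order of the expansion at which the entire process becomes visible.

\begin{theorem}\label{thm:three}
For generalized Poisson processes $Y$ and $\wt Y$, let $\Delta(s,L,t)=S_{(s,L/s),p}Y(t)-S_{(s,L/s),p}\wt Y(t)$.

(a) Let $w$ be generic and $p\notin2\N$. If $\Delta=o(s^{2d})$ as $s\to0$ for each $L$ and $t$, then $\wt\lambda=\lambda$. If $\Delta=o(s^{3d})$ for each $L$ and $t$, then $\wt Y=_d\pm Y$.

(b) For every $p\ge1$ there are processes with $\wt Y\ne_d\pm Y$ such that, for every window, $\Delta=O(s^{3d})$ uniformly in $L$ and $t$.
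\end{theorem}

Thus the second order separates the intensity from the charges, and the third gives the distribution of the charges. No moment beyond the $p$th is assumed. With the usual choice $p=1$, this covers all integrable charges.

\subsection{Completeness of First-order Scattering Moments}

Averaging over $t$ might be expected to lose most of the information about $\lambda$. Our main result shows that it loses only the position of the origin.

\begin{theorem}\label{thm:main}
Let $w$ be generic, let $p\in[1,\infty)\setminus2\N$, and let $\mathcal I$ be an open interval of scales. Suppose that $s\cdot\supp w$ contains a cube of side $T$ for some $s\in\mathcal I$. Then two generalized Poisson processes satisfy
\[
SY(\gamma,p)=S\wt Y(\gamma,p)\qquad\text{for all }\gamma\in\mathcal I\times\R^d
\]
if and only if $\wt A=_d\pm A$ and $\wt\lambda=\lambda(\cdot+\tau)$ for some $\tau\in\R^d$.
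\end{theorem}

We deduce this from a result on random intensities. By a \emph{compound Cox process} we mean a process defined as above, except that $\lambda$ is a random continuous function, independent of the charges and not necessarily periodic. We require $\lambda$ to lie between two positive deterministic constants.

\begin{theorem}\label{thm:cox}
Let $w$ be generic, let $p\in[1,\infty)\setminus2\N$, and let $\mathcal I$ be any nonempty open interval of scales. Suppose that two compound Cox processes satisfy $S_{\gamma,p}Y(t)=S_{\gamma,p}\wt Y(t)$ at one location $t$, for all $\gamma\in\mathcal I\times\R e_1$. Then $\wt A=_d\pm A$, and for each $s\in\mathcal I$ the restrictions of $\lambda$ and $\wt\lambda$ to $t-s\cdot\supp w$ have the same law.
\end{theorem}

Only frequencies along the first coordinate axis are used. Taking $\mathcal I=(0,\infty)$ shows that a stationary compound Cox process is determined up to sign by its first-order moments. This answers the question from \cite{BBMZ} for these processes and filters.

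\section{Comparison to Smooth Windows}\label{sec:smooth}

A generic continuous window is rough, and the preceding proofs make use of its roughness. For smooth windows we argue differently, using large scales. Let $\hat\lambda(k)$, $k\in\Z^d$, denote the Fourier coefficients of $\lambda$.

\begin{theorem}\label{thm:smooth}
Let $w\in\mathcal W$ be any nonzero, nonnegative $C^\infty$ window, and let $p\in[1,\infty)\setminus2\N$. Let $Y,\wt Y$ be generalized Poisson processes whose charges have moments of all orders, with $\sum_k(\E A^{2k})^{-1/(2k)}=\infty$.

(a) If $SY(\gamma,p)=S\wt Y(\gamma,p)$ for all $\gamma$, then $\wt A=_d\pm A$, and $\lambda$ and $\wt\lambda$ have the same power spectrum $(|\hat\lambda(k)|^2)_{k\in\Z^d}$.

(b) If $S_{\gamma,p}Y(t)=S_{\gamma,p}\wt Y(t)$ for all $\gamma$ and $t$, then $\wt Y=_d\pm Y$.
\end{theorem}

By Parseval's identity, part (a) determines the quantity $m_2(\lambda)=T^{-d}\int_{[0,T]^d}\lambda^2$ of \cite[Theorem 3]{PHH}, without prior knowledge of the law of the charges.

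\section{Illustrations}\label{sec:ex}

\noindent\textbf{Charges with the same absolute mean:}
The experiments in \cite{PHH} use a smooth bump window with constant, Gaussian and Rademacher charges. For $p=1$ the three processes have the same leading term. By Theorem \ref{thm:smooth}, the moments with $p=1$ and that same window nevertheless separate all three.

\smallskip\noindent\textbf{Even exponents:}
If $p=2k$, then $S_{\gamma,p}Y(t)$ is a polynomial in cumulants of order at most $p$. It therefore depends only on $\lambda$ and $\E A,\dots,\E A^p$. The uniform law on $[1,2]$ shares these moments with its $(k+1)$-point Gauss quadrature. So for even $p$ no window identifies the charges.

\smallskip\noindent\textbf{Zero frequency:}
If $p=1$, $\xi=0$, $w\ge0$ and $A>0$, the moments depend only on the function $\lambda\,\E A$. Varying the scale alone is thus not enough.

\smallskip\noindent\textbf{Symmetric windows:}
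If $w$ is symmetric about the center of $Q$, then $\lambda(t)$ and $\lambda(-t)$ give the same invariant moments. Hence Theorem \ref{thm:main} cannot hold for every window.

\smallskip\noindent\textbf{Small scales:}
Let $d=1$, and let $\lambda$ be a constant plus two narrow bumps per period. Moving one bump does not change $SY(\gamma,p)$ as long as both gaps exceed $s$. So Theorem \ref{thm:main} needs scales comparable to $T$.

\section{Conclusion}\label{sec:concl}

For a generic window, the first-order invariant scattering moments determine a generalized Poisson process up to sign and translation exactly when $p$ is not an even integer. These windows come from a category argument, and we prove no stability estimate. For a prescribed smooth window, it remains open whether heavy-tailed charges are determined, and how much of the phase of $\hat\lambda$ the invariant moments retain.

\appendix

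\section{Proof of Theorem \ref{thm:exp}}

The complex measures $\varrho$ on $\C=\R^2$ with finite norm $\int(1+|z|)^p\,d|\varrho|$ form a commutative Banach algebra under convolution. \emph{All products, powers and exponentials of measures below are taken in this algebra.} We write
\[
\mom\varrho=\int|z|^p\,d\varrho(z),\qquad \hat\varrho(\zeta)=\int e^{i\zeta\cdot z}\,d\varrho(z).
\]
Put $L=s\xi$, $\ell(v)=s^d\lambda(t-sv)$ and $\Lambda=\int_Q\ell$. Define the measure $\eta^{w,L}$ by
\[
\int f\,d\eta^{w,L}=\int_Q\ell(v)\,\E f\big(Aw(v)e^{iL\cdot v}\big)\,dv .
\]

\begin{proof}
Conditioning on the number of points in $t-sQ$, as in \cite{PHH}, shows that $g_\gamma*Y(t)$ has law $e^{-\Lambda}\exp(\eta^{w,L})$. Hence
\begin{equation}\label{eq:law}
S_{\gamma,p}Y(t)=e^{-\Lambda}\mom{\exp\eta^{w,L}}=\sum_{k\ge1}\frac{\mom{(\eta^{w,L}-\Lambda\delta_0)^k}}{k!}.
\end{equation}
Expanding the power gives $\mom{(\eta^{w,L}-\Lambda\delta_0)^k}=\int_{Q^k}D_k(v;L)\prod_j\ell(v_j)\,dv$. Each index lies in $2^{k-1}$ subsets $I$, and $|\sum_Iz_j|^p\le k^{p-1}\sum_I|z_j|^p$. Therefore
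\[
|D_k(v;L)|\le2^{k-1}k^{p-1}\,\E|A|^p\sum_{j=1}^k|w(v_j)|^p .
\]
Integrating and summing over $k>m$ gives the bound.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}

We need two lemmas, which are also used later. The first is a variant of the classical formula for absolute moments in terms of characteristic functions; compare \cite{vB}.

\begin{lemma}\label{lem:fourier}
Let $\varrho$ be a complex measure on $\R^\nu$ with $\int|z|^pd|\varrho|<\infty$. Let $M>p/2$ be an integer, and write $(1-\cos x)^M=\sum_{|j|\le M}b_je^{ijx}$. There is $c=c(\nu,p,M)>0$ such that
\begin{equation}\label{eq:diff}
\mom\varrho=c\int\sum_jb_j\hat\varrho(j\zeta)\,\frac{d\zeta}{|\zeta|^{\nu+p}}.
\end{equation}
If $\hat\varrho(\zeta)|\zeta|^{-\nu-p}$ is integrable, then $\mom\varrho=c_p\int\hat\varrho(\zeta)|\zeta|^{-\nu-p}d\zeta$. The constant $c_p$ is continuous in $p$ and is nonzero for $p\notin2\N$.
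\end{lemma}

\begin{proof}
By scaling and rotation invariance, $\int(1-\cos\zeta\cdot z)^M|\zeta|^{-\nu-p}d\zeta$ is a finite positive multiple of $|z|^p$. Fubini's theorem gives \eqref{eq:diff}. In the integrable case $\hat\varrho(0)=0$, and changing variables in each term gives $c_p=2c\sum_{j=1}^Mb_jj^p$. As a function of $p$, this sum of $M$ real exponentials has at most $M-1$ real zeros. These are $2,4,\dots,2M-2$, since $(1-\cos x)^M$ vanishes to order $2M$ at $0$.
\end{proof}

The second lemma uses fast oscillations, as in homogenization theory, to prescribe the dependence between the amplitude and the phase of a filter. For an integer $C\ge2$, let $\mathcal M_C$ be the set of triples $(p,\lambda,\mu)$ with $1\le p\le C$, $\E|A|^p\le C$, and $\lambda:\R^d\to[0,C]$ continuous. We take $t=0$. For a function $F$ of such a triple and of the scale $s$, let
\[
\|F\|_C=\sup_{\mathcal M_C}\int_{1/C}^C|F|\,ds .
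\]
By Minkowski's inequality, $S_{\gamma,p}Y(0)$ and $\mom{(\eta^{w,L})^n}$ are continuous in $w\in\mathcal W$, uniformly over $\mathcal M_C$ and $s\le C$.

Let $\theta$ be uniform on $\T=\R/2\pi\Z$ and let $\sigma$ be a uniform random sign, with $\theta,\sigma,A$ independent. Call a continuous function $h$ on $Q\times\T$ \emph{centered} if $\E h(v,\theta)=0$ for every $v$. Given $w_0\in\mathcal W$ and $0<\epsilon<1/2$, define measures $\eta^\circ$ and $\eta_h$ by
\begin{align*}
\int f\,d\eta^\circ&=\int_Q\ell(v)\,\E f\big(Aw_0(v)(1+\epsilon\sigma)e^{i\theta}\big)\,dv,\\
\int f\,d\eta_h&=\int_Q\ell(v)\,\E\Big[\sigma h(v,\theta)f\big(Aw_0(v)(1+\epsilon\sigma)e^{i\theta}\big)\Big]\,dv .
\end{align*}

\begin{lemma}\label{lem:real}
Fix $C$, $w_0$ and $\epsilon$. Let $h_1,\dots,h_k$ be real and centered, with $\sum_i\|h_i\|_\infty\le1$. Then there is a sequence of windows $w$ with $|w-w_0|\le\epsilon|w_0|$, and of frequencies $L_1,\dots,L_k\in\R e_1$, along which
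\begin{align}
\big\|\mom{(\eta^{w,L_i})^n}-\mom{(\eta^\circ+\eta_{h_i})^n}\big\|_C&\to0\quad\text{for all $i$ and $n$},\label{eq:real1}\\
\big\|S_{(s,L_i/s),p}Y(0)-e^{-\Lambda}\mom{\exp(\eta^\circ+\eta_{h_i})}\big\|_C&\to0\quad\text{for all $i$}.\label{eq:real2}
\end{align}
\end{lemma}

\begin{proof}
The measures $\eta^{w,L_i}$ and $\eta^\circ+\eta_{h_i}$ have uniformly bounded norms, so \eqref{eq:real2} follows from \eqref{eq:real1} and \eqref{eq:law}.

Let $\Theta=(\theta_0,\dots,\theta_k)$ be uniform on $\T^{k+1}$, with $\theta_0$ represented in $[-\pi,\pi)$, and set
\[
u_0(v,\Theta)=\operatorname{sign}\Big(\sum_{i=1}^kh_i(v,\theta_i)-\frac{\theta_0}{\pi}\Big).
\]
Since the $h_i$ are centered, $\E[u_0\mid\theta_i]=h_i(v,\theta_i)$. Thus the law of $(\theta_i,u_0)$ has density $1+\sigma h_i(v,\theta)$ with respect to the law of $(\theta,\sigma)$. By Lusin's theorem there is a continuous $u:Q\times\T^{k+1}\to[-1,1]$ that equals $u_0$ outside a set of measure at most $\delta$. Define $\eta_i^u$ like $\eta^\circ$, with $(\theta_i,u(v,\Theta))$ in place of $(\theta,\sigma)$. Then $\eta_i^u=\eta^\circ+\eta_{h_i}+O(\delta)$ in norm, uniformly over $\mathcal M_C$ and $s\le C$. By a diagonal argument it suffices to prove \eqref{eq:real1} with $\eta_i^u$ in place of $\eta^\circ+\eta_{h_i}$.

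For $N\to\infty$, take
\[
\Theta^N(v)=(e_1\cdot v)(N,N^2,\dots,N^{k+1}),\qquad w(v)=w_0(v)\big(1+\epsilon u(v,\Theta^N(v))\big),\qquad L_i=N^{i+1}e_1 .
\]
Consider the function
\[
H=\Big|\sum_{j=1}^na_jw_0(v_j)\big(1+\epsilon u(v_j,\Theta_j)\big)\exp(\sqrt{-1}\,\theta_{j,i})\Big|^p,
\]
where $\theta_{j,i}$ is the $i$th coordinate of $\Theta_j$. Both $\mom{(\eta^{w,L_i})^n}$ and $\mom{(\eta_i^u)^n}$ are integrals of $H$ against $\prod_j\ell(v_j)\,dv_j\,\mu(da_j)$. In the first, $\Theta_j=\Theta^N(v_j)$. In the second, the $\Theta_j$ are averaged independently over $\T^{k+1}$.

Factor out $\|a\|_\infty^p$, whose expectation is at most $nC$. On the compact set where $\|a\|_\infty=1$ and $1\le p\le C$, the Stone--Weierstrass theorem approximates $H$ uniformly by finite sums of terms $c(p,a)\prod_jb_j(v_j)e^{i\mathbf m_j\cdot\Theta_j}$, with $c$ and $b_j$ continuous. A term with all $\mathbf m_j=0$ contributes equally to both integrals. Any other term contributes zero to the second. To the first it contributes a bounded multiple of
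\[
\int_Q\ell(v)b(v)e^{iRe_1\cdot v}dv=\int_{[0,C]^d}\lambda(-x)k_s(x)\,dx,\qquad k_s(x)=(b\mathbf 1_Q)(x/s)\,e^{iRe_1\cdot x/s},
\]
where $b$ is fixed and $|R|\to\infty$ with $N$.

The right side defines an operator $\mathcal K:\mathbf L^2([0,C]^d)\to\mathbf L^2([1/C,C],ds)$. The kernel $\int k_s\overline{k_{s'}}$ of $\mathcal K\mathcal K^*$ is bounded, and for $s\ne s'$ it tends to zero by the Riemann--Lebesgue lemma. So $\|\mathcal K\|^2\le\|\mathcal K\mathcal K^*\|_{\mathrm{HS}}\to0$. The contribution therefore tends to zero in $\mathbf L^2(ds)$, uniformly over $0\le\lambda\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $U_j$ and $\theta_j$ be independent and uniform on $Q$ and $\T$. For $m\in(\Z\setminus\{0\})^n$ with $\sum_jm_j=0$, put
\[
B_n(L)=\E\Big|\sum_{j=1}^nA_jw(U_j)e^{iL\cdot U_j}\Big|^p,\qquad K_m(x)=\E\Big[e^{i\sum_jm_j\theta_j}\Big|\sum_{j=1}^nA_jx_je^{i\theta_j}\Big|^p\Big].
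\]
Let $G_m(x)=\sum_I(-1)^{n-|I|}K_m(x^I)$, where $x^I$ is $x$ with the coordinates in $I\subset\{1,\dots,n\}$ doubled.

\emph{Step 1: the generic set.} Fix $n\in\{2,3\}$, $m$, $C$ and a rational $x\in(0,\infty)^n$. Consider the windows for which there exist $c>0$ and finitely many $L_i$ and $\beta_i\in\C$ such that
\begin{equation}\label{eq:gen}
\sum_i\beta_i=0,\qquad\sup_{\mathcal M_C}\Big|c^{-p}\sum_i\beta_iB_n(L_i)-G_m(x)\Big|<\frac1C .
\end{equation}
They form an open set. To see that it is dense, let $w_0\ne0$. Since $-w_0$ gives the same moments, we may assume $\max w_0>0$. Choose a large integer $k$, define $\epsilon$ by $(1+\epsilon)/(1-\epsilon)=2^{1/k}$, and choose $c>0$ with $4c\|x\|_\infty<\max w_0$. For $\ell\equiv1$ and $h_j=b_j(v)e^{im_j\theta}$,
\[
\mom{\eta_{h_1}\cdots\eta_{h_n}}=\int_{Q^n}\prod_jb_j(v_j)\;\E\Big[\sigma_1\cdots\sigma_nK_m\Big(\big(w_0(v_j)(1+\epsilon\sigma_j)\big)_{j\le n}\Big)\Big]dv .
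\]
Pick points $v_{j,l}$ with $(1-\epsilon)w_0(v_{j,l})=2^{l/k}cx_j$ for $0\le l<k$, and let $b_j$ approximate $2\sum_l\delta_{v_{j,l}}$. In the limit the right side telescopes to $G_m(cx)=c^pG_m(x)$. The convergence is uniform over $\mathcal M_C$, because the functions $K_m$ are equicontinuous on bounded sets.

Splitting each $h_j$ into real and imaginary parts reduces $\eta_{h_1}\cdots\eta_{h_n}$ to products with real centered functions $f_j$. For these we have the polarization identity
\[
n!\,\tau^n\eta_{f_1}\cdots\eta_{f_n}=\sum_I(-1)^{n-|I|}\Big(\eta^\circ+\tau\sum_{j\in I}\eta_{f_j}\Big)^n,
\]
whose coefficients sum to zero. For small $\tau$, Lemma \ref{lem:real} applies simultaneously to all the functions $\tau\sum_If_j$ that occur. When $\lambda\equiv1$, the two quantities in \eqref{eq:real1} are $s^{dn}$ times their values for $\ell\equiv1$. We thus obtain a window within $\epsilon\|w_0\|_\infty$ of $w_0$ that satisfies \eqref{eq:gen}. By Baire's theorem, a generic window satisfies \eqref{eq:gen} for all $n,m,C,x$.

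\emph{Step 2: Mellin transforms.} For $0<\Re z<p$, define the analytic functions $M_+(z)=\E|A|^z$ and $M_-(z)=\E[|A|^z\operatorname{sign}A]$. Suppose that $\alpha B_n(L)-\wt\alpha\wt B_n(L)$ does not depend on $L$, for some constants $\alpha,\wt\alpha$. By \eqref{eq:gen} and continuity, $\alpha G_m=\wt\alpha\wt G_m$ on $(0,\infty)^n$.

Take all $|m_j|>p$, and let $f_j(r)=\E[J_{m_j}(2rA)-J_{m_j}(rA)]$, where $J_m$ is the Bessel function. Then $f_j(r)=O(\min(1,r^p))$. Lemma \ref{lem:fourier} and the identity $\E e^{iy\cos(\theta-\varphi)+im\theta}=i^mJ_m(y)e^{im\varphi}$ give
\[
G_m(x)=2\pi c_p\int_0^\infty\prod_{j=1}^nf_j(rx_j)\,\frac{dr}{r^{1+p}} .
\]
With $\varsigma_j$ the sign of $(-1)^{m_j}$, we also have
\[
\int_0^\infty f_j(r)\frac{dr}{r^{1+z}}=M_{\varsigma_j}(z)\,(2^z-1)\int_0^\infty J_{m_j}(r)\frac{dr}{r^{1+z}} .
\]
The last two factors are analytic and have only isolated zeros. Set $x_n=1$ and take Mellin transforms of $G_m$ in the remaining variables; the integrals converge absolutely. Since $c_p\ne0$, we obtain
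\begin{equation}\label{eq:mellin}
\alpha\prod_{j=1}^nM_{\varsigma_j}(z_j)=\wt\alpha\prod_{j=1}^n\wt M_{\varsigma_j}(z_j)\qquad\text{whenever }\Re z_j=\frac pn\text{ and }\sum_jz_j=p .
\end{equation}
Every sign pattern with an even number of minus signs arises from some admissible $m$.

\emph{Step 3: the intensity.} Let $\Delta=o(s^{2d})$. Theorem \ref{thm:exp} with one term gives $\lambda\E|A|^p=\wt\lambda\E|\wt A|^p$ everywhere, so the first terms of the two expansions agree exactly. With two terms we find that $\lambda(t)^2(B_2(L)-2B_1)$ is the same for both processes. As $B_1$ does not depend on $L$, \eqref{eq:mellin} holds with $n=2$, $\alpha=\lambda(t)^2$ and $\wt\alpha=\wt\lambda(t)^2$.

Its left side is the Fourier transform, on the multiplicative group $\R^*$, of the image of $\lambda(t)^2|a_1a_2|^{p/2}\mu(da_1)\mu(da_2)$ under $y=a_1/a_2$. These image measures therefore agree for the two processes. Integrating $|y|^{-p/2}|yu_1+u_2|^p$ against them gives
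\[
\lambda(t)^2\,\E|A_1u_1+A_2u_2|^p=\wt\lambda(t)^2\,\E|\wt A_1u_1+\wt A_2u_2|^p,\qquad u_1,u_2\in\C .
\]
Comparing the case $u_2=0$ with the first-order identity yields $\wt\lambda=\lambda$. It follows that $\wt D_1=D_1$ and $\wt D_2=D_2$.

\emph{Step 4: the charges.} Let $\Delta=o(s^{3d})$. The first two terms now agree exactly, so Theorem \ref{thm:exp} gives $\wt B_3=B_3$. Thus \eqref{eq:mellin} holds with $n=3$ and $\alpha=\wt\alpha=1$, and we can use the classical bispectrum argument.

For real $y$ near $0$, let $\rho(y)=(\wt M_+/M_+)(p/3+iy)$. Then $\rho(0)>0$ and $\rho(y_1)\rho(y_2)\rho(-y_1-y_2)=1$. Hence $\rho(0)=1$ and $\rho(y_1+y_2)=\rho(y_1)\rho(y_2)$ near $0$. By analytic continuation, $\wt M_+(z)=e^{\beta(z-p/3)}M_+(z)$ in the whole strip, for some $\beta\in\C$. Taking $z$ real shows that $\beta$ is real, and letting $z\downarrow0$ shows that $\beta=0$.

The pattern $(-,-,+)$ now gives $\wt M_-(z_1)\wt M_-(z_2)=M_-(z_1)M_-(z_2)$ for all $z_1,z_2$ with real part $p/3$. So $\wt M_-=M_-$ or $\wt M_-=-M_-$ on that line. Fourier uniqueness on $\R^*$ gives $\wt A=_d\pm A$, which proves (a).

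\emph{Step 5: part (b).} Let $A$ take the values $1/2$ and $3$, with probabilities such that $\E A^p=1$. Define $\wt A$ by $\E f(\wt A)=\E[A^pf(1/A)]$, so that $\wt A$ takes the values $2$ and $1/3$. Then $\E|\wt A_1u_1+\wt A_2u_2|^p=\E|A_2u_1+A_1u_2|^p$ for all $u_1,u_2$. Hence $\wt D_1=D_1$ and $\wt D_2=D_2$ for every window. Take $\wt\lambda=\lambda$ and apply Theorem \ref{thm:exp} with two terms.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:cox}}

We take $t=0$ and write $\zeta=re^{i\varphi}$. Let
\[
\psi(y)=1-\E e^{iyA},\qquad\chi(y)=y\psi'(y).
\]
Since $\E|A|<\infty$, the function $\psi$ is $C^1$ with bounded derivative. Since $A\ne0$, we have $\Re\psi(y)>0$ for small $y\ne0$. In particular, $\Re\chi$ takes positive values arbitrarily close to $0$, on both sides.

Let $h_1,h_2,\dots$ enumerate the products of a monomial in $v$ with $e^{im\theta}$, $m\ne0$. Define $\Gamma=(\Gamma_j)_{j\ge1}\in\C^\N$ and $\Psi\ge0$ by
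\begin{align*}
\Gamma_j(\ell,\zeta)&=\int_Q\ell(v)\,\E\big[h_j(v,\theta)\,\chi\big(rw(v)\cos(\theta-\varphi)\big)\big]\,dv,\\
\Psi(\ell,r)&=\int_Q\ell(v)\,\E\psi\big(rw(v)\cos\theta\big)\,dv .
\end{align*}
They depend only on the restriction of $\ell$ to $\Omega=\supp w$, and they are continuous in $(\ell,\zeta)\in C(\Omega)\times\C$. For a continuous function $\Phi$ with compact support in $\C^q\setminus\{0\}$, let
\[
F_\Phi(\ell)=\int_\C\Phi(\Gamma_1,\dots,\Gamma_q)\,e^{-\Psi}\frac{d\zeta}{|\zeta|^{2+p}} .
\]
The integral converges because $\Gamma_j=O(r)$, so that the integrand vanishes near $0$.

\begin{lemma}\label{lem:measure}
For a generic window, the hypotheses of Theorem \ref{thm:cox} imply that $\E F_\Phi(\ell)=\E\wt F_\Phi(\wt\ell)$ for all $q$, all $\Phi$ and all $s\in\mathcal I$.
\end{lemma}

\begin{proof}
It suffices to treat countably many $\Phi$, chosen to be uniformly dense among the functions supported in each annulus $\{1/j\le|x|\le j\}$ of each $\C^q$. Fix one of them.

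Given $w_0$ and $\epsilon$, let $P^\circ=e^{-\Lambda}\exp\eta^\circ$. Define $F_\Phi^{w_0,\epsilon}$ like $F_\Phi$, with $e^{-\Psi}$ replaced by $\widehat{P^\circ}\in(0,1]$ and $\Gamma_j$ replaced by
\[
\Gamma_j^\epsilon=-\frac{\hat\eta_{h_j}(\zeta)}\epsilon=\int_Q\ell(v)\,\E\Big[h_j(v,\theta)\frac{\psi((1+\epsilon)y)-\psi((1-\epsilon)y)}{2\epsilon}\Big]dv,\qquad y=rw_0(v)\cos(\theta-\varphi).
\]
Let $\mathcal U_C$ be the set of windows $w$ for which there exist $w_0$ with $\|w-w_0\|_\infty<1/C$, a number $0<\epsilon<1/C$, and finitely many $\beta_i\in\C$ and $L_i\in\R e_1$, such that
\begin{equation}\label{eq:UC}
\Big\|\sum_i\beta_iS_{(s,L_i/s),p}Y(0)-c_pF_\Phi^{w_0,\epsilon}(\ell)\Big\|_C<\frac1C .
\end{equation}
This set is open. To prove that it is dense, fix any $w_0$ and a small $\epsilon$.

The vector $\Gamma^\epsilon=(\Gamma_j^\epsilon)_{j\le q}$ is $O(\min(1,r))$, uniformly over $\mathcal M_C$ and $s\le C$. Approximate $\Phi(x)/|x|^{2C}$ within $\delta$ by a polynomial $R(x,\bar x)$, on a ball containing all values of $\Gamma^\epsilon$. Replacing $\Phi$ by $|x|^{2C}R$ changes $F_\Phi^{w_0,\epsilon}$ by $O(\delta)$ uniformly, since $p\le C$.

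The conjugate of $\hat\eta_h$ is $\hat\eta_{h^*}$, where $h^*(v,\theta)=\overline{h(v,\theta+\pi)}$. Hence, by Lemma \ref{lem:fourier}, the modified $c_pF_\Phi^{w_0,\epsilon}$ is a fixed finite linear combination of numbers $\mom{P^\circ\eta_{f_1}\cdots\eta_{f_k}}$, with $f_j$ real and centered. Moreover, uniformly in norm as $\tau\to0$,
\[
\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}e^{-\Lambda}\exp\Big(\eta^\circ+\tau\sum_{j\in I}\eta_{f_j}\Big)=P^\circ\prod_{j=1}^k\big(\exp(\tau\eta_{f_j})-\delta_0\big)=\tau^kP^\circ\eta_{f_1}\cdots\eta_{f_k}+O(\tau^{k+1}).
\]
Fix $\tau$ small, and then apply \eqref{eq:real2} simultaneously to the finitely many functions $\tau\sum_If_j$. This produces a window in $\mathcal U_C$ within $\epsilon\|w_0\|_\infty$ of $w_0$.

A generic $w$ therefore lies in every $\mathcal U_C$, with associated data $(w_C,\epsilon_C)\to(w,0)$. For large $C$, every realization of either intensity, together with $p$ and the corresponding charge law, belongs to $\mathcal M_C$. Average \eqref{eq:UC} over the two intensities and subtract. The scattering moments cancel, leaving
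\[
|c_p|\int_{\mathcal I\cap[1/C,C]}\big|\E F_\Phi^{w_C,\epsilon_C}(\ell)-\E\wt F_\Phi^{w_C,\epsilon_C}(\wt\ell)\big|\,ds\le\frac2C .
\]
Now let $C\to\infty$ with the two processes fixed. Pointwise, $\Gamma_j^{\epsilon_C}\to\Gamma_j$ and $\widehat{P^\circ}\to e^{-\Psi}$. Also $|\Gamma_j^{\epsilon_C}|\le\Lambda\|w_C\|_\infty\E|A|\,r$, so for bounded $s$ the integrands vanish on a fixed neighborhood of $\zeta=0$. Since $c_p\ne0$, dominated convergence gives the claim for almost every $s\in\mathcal I$. Both sides are continuous in $s$, so it holds for every $s\in\mathcal I$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $w\ne0$, let $\ell,\wt\ell\in C(\Omega)$ be positive, and let $\zeta,\wt\zeta\ne0$. Then $\Gamma(\ell,\zeta)\ne0$. If $\Gamma(\ell,\zeta)=\wt\Gamma(\wt\ell,\wt\zeta)$, then there are $\rho>0$ and $b=\pm\wt r/r$ such that
\[
\wt\ell=\rho\ell\qquad\text{and}\qquad\psi(y)=\rho\wt\psi(by)\quad\text{for }|y|\le r\|w\|_\infty .
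\]
\end{lemma}

\begin{proof}
A continuous function on $Q\times\T$ that is orthogonal to every $h_j$ does not depend on $\theta$. So $\Gamma=0$ would force $\chi$ to vanish near $0$, which is impossible. Likewise, with $\alpha=\wt\varphi-\varphi$, the equality $\Gamma=\wt\Gamma$ gives
\begin{equation}\label{eq:match}
\ell(v)\chi\big(rw(v)\cos\theta\big)-\wt\ell(v)\wt\chi\big(\wt rw(v)\cos(\theta-\alpha)\big)=c(v)\qquad\text{for all }v\in\Omega,\ \theta\in\T .
\end{equation}
Replacing $\theta$ by $\theta+\pi$ where necessary, we may replace $w$ by $|w|$. Then $x=r|w(v)|$ takes every value in $(0,r\|w\|_\infty]$.

We first show that $\sin\alpha=0$. By \eqref{eq:match}, $\chi(x\cos\theta)$ is invariant under $\theta\mapsto2\alpha-\theta$. Taking $\theta=\pi/2$ gives $\chi(x\sin2\alpha)=0$ for all such $x$, so $\sin2\alpha=0$.

Suppose that $\cos\alpha=0$. Evaluating $c(v)$ at $\theta=0$ and taking real parts, which are even functions, gives
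\[
\ell(v)\big(\Re\chi(x\cos\theta)-\Re\chi(x)\big)=\wt\ell(v)\,\Re\wt\chi\big((\wt r/r)x\sin\theta\big).
\]
Choose $x$ to maximize $\Re\chi$ on $[0,r\|w\|_\infty]$. The maximum is positive, so $x>0$. It follows that $\Re\wt\chi\le0$ near $0$, a contradiction.

Thus $\sin\alpha=0$, and $\theta=\pi/2$ gives $c(v)=0$. With $b=(\wt r/r)\cos\alpha$ we have $\ell(v)\chi(y)=\wt\ell(v)\wt\chi(by)$ for $|y|\le r|w(v)|$. Dividing by $y$ and integrating gives $\ell(v)\psi(y)=\wt\ell(v)\wt\psi(by)$ on the same range. Taking $y$ small shows that $\wt\ell/\ell$ is constant on $\{w\ne0\}$, and hence on $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cox}]
Fix $s\in\mathcal I$, and let $P,\wt P$ be the laws of $\ell,\wt\ell$ on $C(\Omega)$. By tightness, both are carried by a $\sigma$-compact set $\mathcal E$ of functions with values in a fixed compact subset of $(0,\infty)$. Let $\mathfrak m$ be the image under $\Gamma$ of the measure
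\[
e^{-\Psi(\ell,r)}P(d\ell)\,|\zeta|^{-2-p}d\zeta\qquad\text{on }\mathcal E\times(\C\setminus\{0\}),
\]
and define $\wt{\mathfrak m}$ in the same way. Their restrictions to each set $\{x\in\C^\N:|x_j|>\delta\}$ are finite, and by Lemma \ref{lem:measure} they have the same finite-dimensional marginals. Neither measure charges $0$, by Lemma \ref{lem:rigid}. Hence $\mathfrak m=\wt{\mathfrak m}$.

\emph{Step 1: the charges up to a factor.} The range of $\wt\Gamma$ is $\sigma$-compact and carries $\wt{\mathfrak m}$. So it contains $\Gamma(\ell,\zeta)$ for almost every $(\ell,\zeta)$. By Lemma \ref{lem:rigid}, there are $r_n\to\infty$, $b_n\ne0$, and $\rho_n$ in a compact subset of $(0,\infty)$, such that $\psi(y)=\rho_n\wt\psi(b_ny)$ for $|y|\le r_n\|w\|_\infty$.

A subsequence with $b_n\to0$ would give $\psi\equiv0$, and one with $|b_n|\to\infty$ would give $\wt\psi\equiv0$. Passing to a limit, we get $\psi(y)=\rho\wt\psi(by)$ on $\R$ for some $b\ne0$. The averages of $\psi$ and $\wt\psi$ over $[-R,R]$ tend to $1$ as $R\to\infty$, because the charges have no atom at $0$. So $\rho=1$ and $A=_db\wt A$.

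Consequently $\wt\Gamma(\ell,\zeta)=\Gamma(\ell,\zeta/b)$ and $\wt\Psi(\ell,r)=\Psi(\ell,r/|b|)$. After a change of variables, $\mathfrak m=\wt{\mathfrak m}$ says that the two measures
\begin{equation}\label{eq:two}
e^{-\Psi}P(d\ell)\,|\zeta|^{-2-p}d\zeta\qquad\text{and}\qquad|b|^{-p}e^{-\Psi}\wt P(d\ell)\,|\zeta|^{-2-p}d\zeta
\end{equation}
have the same image under the single map $\Gamma$.

\emph{Step 2: injectivity for large $r$.} We claim that there is $R$ with the following property: if $\Gamma(\ell,\zeta)=\Gamma(\ell',\zeta')$ with $\ell,\ell'\in\mathcal E$ and $r\ge R$, then $r'=r$ and $\ell'=\ell$.

Let $V=\Re\psi$. If $r'=r$, then Lemma \ref{lem:rigid} gives $V=\rho V$ near $0$, so $\rho=1$ and $\ell'=\ell$. Suppose the claim fails. Applying the lemma with the larger radius first, we obtain $R_n\to\infty$, $\beta_n\in(0,1)$ and bounded $\rho_n>0$ with
\[
V(y)=\rho_nV(\beta_ny),\qquad0\le y\le R_n .
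\]
As in Step 1, $\beta:=\inf_n\beta_n>0$. Fix $0<y_0\le\inf_nR_n$ such that $V>0$ on $(0,y_0]$, and define $a_n$ by $\rho_n\beta_n^{a_n}=1$. On $(0,R_n]$ the function $V(y)/y^{a_n}$ is invariant under $y\mapsto\beta_ny$. It therefore takes there only values that it takes on $[\beta y_0,y_0]$.

It follows that $a_n=\lim_{y\downarrow0}\log V(y)/\log y=:a$ does not depend on $n$, and that $V(y)\ge cy^a$ for all $y>0$, with $c>0$. Since $V(y)\to0$ as $y\to0$, we have $a>0$. This contradicts $V\le2$ and proves the claim.

\emph{Step 3: the intensity.} For compact $B\subset\mathcal E$ and $\delta>0$, the set $B\times\{R\le|\zeta|\le R+\delta\}$ has compact image under $\Gamma$. By Step 2 it is the full preimage of that image. So the two measures in \eqref{eq:two} agree on it. Dividing by $\delta$ and letting $\delta\to0$ gives
\[
\int_Be^{-\Psi(\ell,R)}P(d\ell)=|b|^{-p}\int_Be^{-\Psi(\ell,R)}\wt P(d\ell).
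\]
By inner regularity, $P=|b|^{-p}\wt P$. Both are probability measures, so $|b|=1$ and $P=\wt P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Translations and sign changes do not alter $SY$. Conversely, $SY(\gamma,p)$ is the scattering moment at $0$ of the compound Cox process with intensity $\lambda(\cdot+\tau)$, where $\tau$ is uniform on $[0,T]^d$. Theorem \ref{thm:cox} gives $\wt A=_d\pm A$. It also shows that the random translates of $\lambda$ and $\wt\lambda$ have the same law on $-s\Omega$. Each law is carried by the compact set of restricted translates, so these two sets intersect. Thus a translate of $\lambda$ agrees with a translate of $\wt\lambda$ on a cube of side $T$, and by periodicity they agree everywhere.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}

\begin{proof}
Part (b) follows from part (a) and the leading term of Theorem \ref{thm:exp}. For (a), write $n=s^d$, $Z=g_\gamma*Y(t)$ and $\kappa_j=\hat\lambda(0)\E A^j$. We let $s\to\infty$. All estimates are uniform in $t$.

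If $f$ is smooth and supported in $Q$, then the Fourier series of $\lambda$ and the rapid decay of $\hat f$ give
\begin{equation}\label{eq:hom}
\int_Q\lambda(t-sv)f(v)e^{2\pi isk\cdot v/T}dv=\hat\lambda(k)e^{2\pi ik\cdot t/T}\int f+O(n^{-\infty}),\qquad k\in\Z^d .
\end{equation}
The joint cumulant of $a$ copies of $Z$ and $b$ copies of $\bar Z$ is
\begin{equation}\label{eq:cum}
n\,\E A^{a+b}\int_Q\lambda(t-sv)\,w(v)^{a+b}e^{i(a-b)s\xi\cdot v}dv .
\end{equation}
In particular $\E|Z-\E Z|^{2j}=O(n^j)$ for each $j$. Therefore
\begin{equation}\label{eq:lln}
n^{-p}SY\big((s,2\pi k/T),p\big)\to\big(|\E A|\,|\hat\lambda(k)|\,\|w\|_1\big)^p .
\end{equation}
Taking $k=0$, and replacing $\wt Y$ by $-\wt Y$ if necessary, we may assume $\wt\kappa_1=\kappa_1$. We next show that all the $\kappa_j$ agree, up to a further sign change of $\wt Y$ when $\kappa_1=0$.

\emph{Case 1: $\kappa_1\ne0$.} Suppose that $j\ge2$ is the first index with $\wt\kappa_j\ne\kappa_j$. Let $W_k(l)=\int w(v)^ke^{ile_1\cdot v}dv$. Fix $l\in\R$ with $z_0=\kappa_1W_1(l)\ne0$, and take $s\xi=le_1$. For an integer $k\ge\max(j,p)$ and all $x\in\C$,
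\[
|z_0+x|^p=|z_0|^p\sum_{a+b<2j}\binom{p/2}a\binom{p/2}b\Big(\frac x{z_0}\Big)^a\Big(\frac{\bar x}{\bar z_0}\Big)^b+O(|x|^{2j}+|x|^{2k}).
\]
Apply this to $x=Z/n-z_0$. The mean of $x$ is $O(n^{-\infty})$, and its cumulants of order $q\ge2$ are $O(n^{1-q})$. So the remainder has expectation $O(n^{-j})$.

Write the moments of $x$ as sums of products of cumulants. By \eqref{eq:hom} and \eqref{eq:cum}, each product differs between the two processes by $O(n^{-j})$, unless it consists of a single cumulant of order $j$. The coefficient of $n^{1-j}$ in $n^{-p}(SY-S\wt Y)$ is therefore a nonzero multiple of
\[
R(l)=\sum_{a+b=j}\binom{p/2}a\binom{p/2}bW_1(-l)^aW_1(l)^bW_j\big((a-b)l\big).
\]
Since $W_1$ has only isolated zeros, the hypothesis forces $R\equiv0$.

Let $D>0$ be the diameter of the projection of $\supp w$ on the first axis. Since $w\ge0$, each product $W_1(-l)^aW_1(l)^bW_j((a-b)l)$ is the Fourier transform of a positive measure. Adding the endpoints of the supports of its factors shows that its support has maximum $\max(a,b)D$. Only the terms $(j,0)$ and $(0,j)$ charge the interval $((j-1)D,jD]$, and they have the same coefficient $\binom{p/2}j\ne0$. Hence $R\not\equiv0$, a contradiction.

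\emph{Case 2: $\kappa_1=0$.} Let $v_j$ be the points of a Poisson process of intensity $\ell$ on $Q$, and let $X=n^{-1/2}\sum_jA_jw(v_j)\omega_j$. We use two choices of the i.i.d.\ variables $\omega_j$.

If $\omega=1$, then $X$ is real and $n^{p/2}\E|X|^p$ is the scattering moment at $\xi=0$. If $\omega$ is uniform on the unit circle, then $n^{p/2}\E|X|^p$ is the limit of the scattering moment as $|\xi|\to\infty$ with $s$ fixed. Indeed, each term of \eqref{eq:law} converges, by trigonometric approximation in the phases and the Riemann--Lebesgue lemma, and the series is dominated. In both cases the average of $\E|X|^p$ over $t$ is the same for $Y$ and $\wt Y$.

We use an Edgeworth expansion, in the spirit of \cite{vB}. Define signed measures $E_k$, on $\R$ or $\R^2$ respectively, by the formal series in $n^{-1/2}$
\begin{equation}\label{eq:edge}
\exp\Big(\sum_{j\ge2}n^{1-j/2}\kappa_j\|w\|_j^j\frac{\E(i\zeta\cdot\omega)^j}{j!}\Big)=\sum_{k\ge0}n^{-k/2}\hat E_k(\zeta).
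\end{equation}
Each $\hat E_k$ is a polynomial times a nondegenerate Gaussian. Let $\varrho$ be the law of $X$ minus $\sum_{k\le K}n^{-k/2}E_k$. By Taylor's formula and \eqref{eq:hom}, $\hat\varrho$ and its derivatives of any fixed order are $o(n^{-K/2})$ on $|\zeta|\le\log n$.

For larger $\zeta$, we use the bound $\E[1-\cos(Aw(U)\,y\cdot\omega)]\ge c\min(|y|^2,1)$, where $U$ is uniform on $Q$. For $\omega=1$ it holds because $w$ is smooth and nonconstant, so that $Aw(U)$ has an absolutely continuous component. For uniform $\omega$ it follows by averaging. Hence $|\E e^{i\zeta\cdot X}|\le\exp(-c'\min(|\zeta|^2,n))$, and so $\sup|\hat\varrho|=o(n^{-K/2})$.

The sum in \eqref{eq:diff} is a central difference of order $2M$. It is thus $o(n^{-K/2})\min(1,|\zeta|^{2M})$, and $\mom\varrho=o(n^{-K/2})$. Since $K$ is arbitrary, $\mom{E_k}=\mom{\wt E_k}$ for every $k$. We also note that, since $p\notin2\N$,
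\begin{equation}\label{eq:nonzero}
\hat\vartheta(\zeta)=|\zeta|^{2k}e^{-\tau|\zeta|^2}\quad\Longrightarrow\quad\mom\vartheta=c\,(-\partial_\tau)^k\tau^{p/2}\ne0 .
\end{equation}

Take $\omega$ uniform, so that only even $j$ occur in \eqref{eq:edge}. The term $E_0$ gives $\wt\kappa_2=\kappa_2$. If $j$ were the first even index with $\wt\kappa_j\ne\kappa_j$, then the transform of $E_{j-2}-\wt E_{j-2}$ would be a nonzero multiple of $|\zeta|^je^{-\tau|\zeta|^2}$. This contradicts \eqref{eq:nonzero}.

Now take $\omega=1$, and split the exponent in \eqref{eq:edge} into its even and odd parts $\mathsf E+\mathsf O$. We know that $\wt{\mathsf E}=\mathsf E$. Only the even part of a measure contributes to $\mom\cdot$, and the even parts of the two series differ by
\[
e^{\mathsf E}(\cosh\mathsf O-\cosh\wt{\mathsf O})=2e^{\mathsf E}\sinh\frac{\mathsf O+\wt{\mathsf O}}2\,\sinh\frac{\mathsf O-\wt{\mathsf O}}2 .
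\]
Unless $\wt{\mathsf O}=\pm\mathsf O$, the first nonzero coefficient of this series is a multiple of $\zeta^{2k}e^{-\tau\zeta^2}$ for some $k$. This again contradicts \eqref{eq:nonzero}. After a sign change of $\wt Y$ if necessary, $\wt\kappa_j=\kappa_j$ for all $j$.

\emph{The charges.} Let $\alpha,\wt\alpha$ be the means of $\lambda,\wt\lambda$. In both cases the measures $\alpha\mu+\wt\alpha\delta_0$ and $\wt\alpha\wt\mu+\alpha\delta_0$ have the same moments, and these satisfy Carleman's condition. The measures therefore coincide. Since $\mu$ and $\wt\mu$ have no atom at $0$, we get $\wt\alpha=\alpha$ and $\wt\mu=\mu$.

\emph{The power spectrum.} If $\E A\ne0$, then \eqref{eq:lln} determines $|\hat\lambda(k)|$. If $\E A=0$, take $\xi=\pi k/T$. By \eqref{eq:hom} and \eqref{eq:cum}, $Z/\sqrt n$ converges with all its moments to a centered Gaussian vector $G\in\C$ with
\[
\E|G|^2=\alpha\,\E A^2\|w\|_2^2,\qquad|\E G^2|=|\hat\lambda(k)|\,\E A^2\|w\|_2^2 .
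\]
In polar coordinates, $\E|G|^p$ is a known positive multiple of $\E(\alpha+|\hat\lambda(k)|\cos\theta)^{p/2}$. Since $p\ne2$, the even function $x\mapsto\E(\alpha+x\cos\theta)^{p/2}$ is strictly convex or strictly concave on $[-\alpha,\alpha]$. It is therefore injective on $[0,\alpha]$, and $|\hat\lambda(k)|$ is determined.
\end{proof}

\end{document}
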